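# Communication versus Model Sparsity in Convex Federated Learning: A Square-Root Law for the Curse of Primal Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devices that sparsify separately choose different coordinates, so their average is dense. We determine, up to logarithmic factors, what it costs to avoid this in smooth convex learning. Suppose that $M\ge2$ devices hold convex losses in $D$ parameters, with curvature at most $L$ along each coordinate. The server must come within $\epsilon$ of the best model of $\ell_1$ norm at most $R$ while using at most $s$ nonzero parameters, both in expectation. Let $K=LR^2/\epsilon$, with $2^{10}\le K\le D$ and $s\ge10K$. On a Gaussian multiple-access channel with fixed power, known gains bounded above and below, and a free downlink, the minimum number of channel uses is $\widetilde\Theta(\sqrt{DK}+DK/s)$. A single device needs only $O(K\log D)$ bits. The converse covers all interactive analog, digital and hybrid protocols. It holds for noiseless sparse least squares, and also for nearly identical losses with a proxy known to the server. A scheme with shared patterns attains it. When local gradients may be polynomially large in $M$ and $D$, orthogonal digital transmission costs a further factor $M$, up to logarithms.**

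***Index Terms*—Federated learning, over-the-air computation, sparsification, communication complexity, convex optimization.**

## I. Introduction

Sparsification is attractive in federated learning (FL) because a good model often has a short description. For a convex loss with coordinate curvature at most $L$, every model of $\ell_1$ norm at most $R$ can be matched within $\epsilon$ by a model with $O(K)$ nonzero entries, where $K=LR^2/\epsilon$ [1], [2]. A device that holds all the data can therefore serve the parameter server (PS) with $O(K\log D)$ bits.

With several devices, the coordinates that matter locally need not be those that matter for the sum. Ahn, Bennis and Kang [3] identify the resulting loss of sparsity as the main weakness of local top-$k$ compression in analog FL [4]. Following [5], they call it the *curse of primal averaging*. Their remedy is pattern shared sparsification (PSS), in which all devices send the same coordinates. The pattern is drawn at random, chosen from data at the PS, or chosen by one device.

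This leaves the underlying questions open. Can some way of choosing the pattern, or any other protocol, recover the nearly dimension-free cost of one device? Is the loss of sparsity a defect of particular algorithms, or is it forced by limited communication? We answer both questions for smooth convex losses.

### A. Related Work

The converses for over-the-air optimization in [6], [7] concern the coding of stochastic gradient estimates. The bounds for sparse learning in [8], [9] concern statistical risk with random samples. The bit complexity of regression without a sparsity constraint is studied in [10], [11]. Here each device knows its whole loss and may process it arbitrarily, and the total budget can be far below the size of one gradient.

The closest algorithm is that of Dvurechensky, Gorbunov and Gasnikov [12]. It couples a Euclidean gradient step with an $\ell_1$ mirror step, in the manner of [13], and uses $\widetilde O(\sqrt{DL_2R^2/\epsilon})$ directional derivatives. Here $L_2$ is the Euclidean smoothness constant. With correlated features, $L_2$ can equal $DL$, and the bound is then linear in $D$. We use their coupling idea. Separating the two search directions replaces $L_2$ by $L$, and thinning the gradient steps controls the sparsity of the output.

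Dorn et al. [14] prove that the rate of [12] is optimal for function-value queries in a range with $L_2R^2/\epsilon\ge32D$. That result covers neither the sublinear regime nor devices that compute on their own data.

Our converse uses the Hellinger method of Bar-Yossef et al. [15] for the Gap-$\ell_\infty$ problem. It also uses an idea of Price and Woodruff [16] from sparse recovery: a successful decoder must either locate a spike or learn part of the noise. They also showed that sparse outputs can cost more than dense ones. We build convex losses that force this alternative, and derive the full trade-off for interactive protocols over noisy channels. The extension to orthogonal links uses symmetrization [17].

### B. Our Contributions

The following results hold under Assumptions 1–3 below, for $M\ge2$, $2^{10}\le K\le D$ and $s\ge10K$.

- **The optimal trade-off.** For fixed power and fixed bounds on the channel gains, the minimum number of channel uses is, up to logarithmic factors,
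$$\Gamma=\sqrt{DK}+\frac{DK}{s}.\tag{1}$$
Without a sparsity constraint, the cost is the geometric mean of the single-device cost and the dimension. Keeping the single-device sparsity $s=O(K)$ costs $\widetilde\Theta(D)$. To our knowledge, this is the first tight characterization of either cost.
- **Limits of guidance.** The converse holds when two devices have least-squares losses with a common sparse exact solution. It also holds when the PS knows every local gradient, at every point, to within $24\epsilon/R$ per entry. With accuracy $\epsilon/(4R)$, no communication is needed.
- **The gain from superposition.** If the local gradients at the origin may have entries as large as $M^3DLR$, every orthogonal digital protocol needs $\Omega(M\Gamma)$ bits. This is also tight up to logarithms.

## II. Problem Definition

### A. System Set-Up

Device $m$ knows a loss $F_m:\mathbb R^D\to\mathbb R$. The losses satisfy the assumptions of Section IV-A, with known constants $L$ and $G$. Define
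$$F=\frac1M\sum_{m=1}^MF_m,\qquad F_R=\min_{\|\theta\|_1\le R}F(\theta),\qquad K=\frac{LR^2}{\epsilon}.$$
A protocol is *$(\epsilon,s)$-accurate* on a class of instances if, on each instance, the output $\hat\theta$ of the PS satisfies
$$\mathrm E F(\hat\theta)\le F_R+\epsilon,\qquad \mathrm E\|\hat\theta\|_0\le s.\tag{2}$$
Here $\|\cdot\|_0$ counts nonzero entries, and $s=\infty$ is allowed. The output need not lie in the $\ell_1$ ball.

We write $e_j$ for the standard basis vectors, and $c,c'$ for positive universal constants. Information is measured in nats.

### B. Communication Model

Local computation and downlink broadcasts are free and error free. All parties share a random seed that is independent of the data. Private randomness is a special case, since the other parties may ignore part of the seed.

In an *over-the-air protocol* of length $N$, the PS receives
$$y_n=\sum_{m=1}^Mh_{m,n}x_{m,n}+z_n,\qquad n=1,\dots,N,\tag{3}$$
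where the $z_n$ are independent $\mathcal{CN}(0,1)$ variables. The gains are known, do not depend on the data, and satisfy $0<h_-\le|h_{m,n}|\le h_+$. The symbol $x_{m,n}$ is any measurable function of $F_m$, the seed and $y_1,\dots,y_{n-1}$, subject to $\sum_n\mathrm E|x_{m,n}|^2\le NP$. This model includes the schemes of [3], [4] when their scaling factors are also signalled over the uplink.

In an *orthogonal digital protocol* of length $N$, the devices send $N$ bits in total, one at a time and without error. The seed and the earlier bits determine who speaks next. Each bit is a function of the speaker's loss, the seed and the earlier bits.

In both models, $\hat\theta$ is a function of the seed and of what the PS receives.

## III. Analog Federated Learning with a Shared Sketch

### A. Averaging One Number over the Air

We use an elementary form of computation over the channel [18]. Suppose that each device holds a number in $[-H,H]$. It rounds this number, randomly and without bias, to an adjacent point of the uniform $2^q$-point grid on that interval. It then writes the index of the point with $q$ binary digits.

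For each digit position, all devices simultaneously send their digit multiplied by $\sqrt P\,h_-/h_{m,n}$. They repeat this $\lceil16q/(h_-^2P)\rceil$ times. The PS averages the real parts, divides by $\sqrt P\,h_-$, and rounds to the nearest integer. It combines the $q$ estimated digit sums linearly into an estimate of the average. The power constraint holds in every channel use.

Over orthogonal links, each device simply sends its $q$ digits.

### B. Sketch-Guided PSS

In each iteration, the devices share one coordinate and one random sign vector. The projection on the sign vector is a sketch of the global gradient, and it guides a mirror step. The coordinate step lowers the loss enough to pay for the variance of the sketch.

Let $D\ge3$ and $p=1+1/\ln D$. Define
$$\psi(v)=\tfrac12\mathrm e^2\ln D\,\|v\|_p^2,\qquad V(v,v')=\psi(v)-\psi(v')-\langle\nabla\psi(v'),v-v'\rangle.$$
For $\lambda\in(0,1]$, put
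$$\alpha_t=\frac{\lambda(t+1)}{2LD},\qquad A_t=\sum_{i=0}^{t-1}\alpha_i=\frac{\lambda t(t+1)}{4LD}.$$
For $\|v\|_1\le R$, let $\mathrm{Samp}_k(v)$ be the average of $k$ independent random vectors. Each equals $R\,\mathrm{sign}(v_j)e_j$ with probability $|v_j|/R$, for $j=1,\dots,D$, and is zero otherwise. This is Maurey's sampling [1].

**Algorithm 1: Sketch-guided PSS**

Set $w_0=v_0=0$. For $t=0,\dots,T-1$:

1. The PS broadcasts $\theta_t=(A_tw_t+\alpha_tv_t)/A_{t+1}$.
2. The seed supplies, independently, a uniform $\xi_t\in\{\pm1\}^D$, a uniform coordinate $j_t$, and $\chi_t\sim\mathrm{Bernoulli}(\lambda)$.
3. The devices average $\langle\nabla F_m(\theta_t),\xi_t\rangle$ and $\partial_{j_t}F_m(\theta_t)$ as in Section III-A, with $H=D(G+L\|\theta_t\|_1)$. The PS obtains the estimates $\hat p_t$ and $\hat d_t$.
4. The PS sets
$$v_{t+1}=\arg\min_{\|v\|_1\le R}\big\{\alpha_t\hat p_t\langle\xi_t,v\rangle+V(v,v_t)\big\},\qquad w_{t+1}=\theta_t-\chi_t\frac{\hat d_t}{L}e_{j_t}.$$

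The output is $\hat\theta=w_T-\bar v+\mathrm{Samp}_k(\bar v)$, where $\bar v=A_T^{-1}\sum_{t<T}\alpha_tv_t$.

## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** Each $F_m$ is convex and differentiable.

**Assumption 2.** For all $m,\theta,\theta'$, we have $\|\nabla F_m(\theta)-\nabla F_m(\theta')\|_\infty\le L\|\theta-\theta'\|_1$.

**Assumption 3.** For all $m$, we have $\|\nabla F_m(0)\|_\infty\le G$, where $G\ge LR$.

For a twice differentiable convex loss, Assumption 2 says that the diagonal entries of the Hessian are at most $L$. It is weaker than Euclidean $L$-smoothness. It holds, independently of $D$, for least squares and logistic regression with bounded features. It implies
$$F(\theta+\Delta)\le F(\theta)+\langle\nabla F(\theta),\Delta\rangle+\tfrac L2\|\Delta\|_1^2.\tag{4}$$
Assumptions 2 and 3 justify the range $H$ in Step 3.

**Lemma 1.**

(i) *In both communication models, the estimate of Section III-A is unbiased and has variance at most $16H^24^{-q}$.*

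(ii) *If $\|v\|_1\le R$, then $\mathrm EF(w-v+\mathrm{Samp}_k(v))\le F(w)+2LR^2/k$ for every $w$.*

*Proof:* (i) Each digit sum is an integer observed in centered Gaussian noise $\zeta$ of variance $\varsigma\le1/(32q)$. Its decoding error $W$ is symmetric and satisfies $|W|\le2|\zeta|\mathbf 1\{|\zeta|\ge1/2\}$. By Cauchy–Schwarz,
$$\mathrm EW^2\le4\sqrt6\,\varsigma\,\mathrm e^{-1/(16\varsigma)}\le4^{-q}.$$
Decoding therefore adds variance at most $\sum_{i<q}4^{i-q}\le1/3$ to the sum of the indices. Rounding adds at most $M/4$. The grid spacing is at most $4H2^{-q}$, and $(M/4+1/3)/M^2\le1$.

(ii) The vector $\mathrm{Samp}_k(v)-v$ is a sum of $k$ independent centered increments, each of $\ell_1$ norm at most $2R/k$. Apply (4) to them one at a time. ∎

### B. Convergence Result

**Theorem 1.** *Let Assumptions 1–3 hold, let $D\ge3$, and take $q=\lceil\log_2(224DT^5G/(LR))\rceil$. In both communication models, Algorithm 1 satisfies*
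$$\mathrm EF(\hat\theta)-F_R\le\frac{16LR^2D\ln D}{\lambda T^2}+\frac{2LR^2}{k},\qquad \mathrm E\|\hat\theta\|_0\le k+\lambda T.\tag{5}$$

*Proof:* See Appendix A. ∎

**Corollary 1.** *If also $K\ge1$ and $s\ge10K$, then Algorithm 1 can be made $(\epsilon,s)$-accurate with $T=O(\Gamma\ln D)$.*

*Proof:* Put $\Lambda=32DK\ln D$ and choose
$$T=\big\lceil\max\{\sqrt\Lambda,\,2\Lambda/s\}\big\rceil,\qquad\lambda=\Lambda/T^2,\qquad k=\lceil4K\rceil.$$
Each error term in (5) is at most $\epsilon/2$. Moreover, $k\le s/2$ and $\lambda T=\Lambda/T\le s/2$. ∎

**Remark 1.** Random patterns alone cannot achieve a cost sublinear in $D$. Take $F_m(\theta)=\frac L2(\theta_j-R)^2$ for all $m$, and start from zero. Until PSS with random selection has sent $D/2$ entries, coordinate $j$ is untouched with probability at least $1/2$. Its expected error is then at least $LR^2/4$.

## V. Converse Analysis

### A. Preliminaries

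Fix integers $B,d\ge1$ and an odd integer $\tau\ge3$. We draw two vectors $a,b\in\{0,\dots,\tau\}^{Bd}$, each divided into $B$ blocks of length $d$. All the following draws are independent.

For each block $\beta$, draw a uniform *spike position* $J_\beta\in\{1,\dots,d\}$. For each coordinate, draw $Z$ uniformly from $\{1,\dots,\tau-1\}$ and a uniform sign $\sigma$. The entries of $a$ and $b$ at that coordinate are
$$\begin{cases}(\tau,0)&\text{at a spike position},\\(Z,\,Z-\sigma)&\text{elsewhere, if $Z$ is odd},\\(Z+\sigma,\,Z)&\text{elsewhere, if $Z$ is even}.\end{cases}\tag{6}$$
Thus $(a-b)/\tau$ equals $1$ at the spikes and $\sigma/\tau$ elsewhere. The non-spike values form the path
$$(1,0),\ (1,2),\ (3,2),\ (3,4),\ \dots,\ (\tau,\tau-1).\tag{7}$$
The variable $Z$ selects an edge of this path, and $\sigma$ selects one of its endpoints. From now on, $J$, $Z$ and $\sigma$ denote the full collections.

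A *$C$-transcript* is a random element $\Pi$ with three properties:

- It depends on $(J,Z,\sigma)$ only through $(a,b)$.
- For every pair $(a,b)$ with entries in $\{0,\dots,\tau\}$, its law has a density $p_a(\pi)p'_b(\pi)$ with respect to one fixed measure.
- Under (6), $I(a,b;\Pi)\le C$.

**Lemma 2.** *Split the devices into two groups, with losses determined by $a$ and by $b$, respectively. The output of a protocol of length $N$ is a function of a $C$-transcript, where $C=N$ in the digital model and*
$$C=2N\ln(1+2M^2h_+^2P)$$
*over the air.*

*Proof:* Extend the encoders arbitrarily to any inputs on which they are undefined.

In the digital model, let $\Pi$ consist of the seed and the bits. Its density is a product of indicators that each bit agrees with its sender's input. Given the seed, it carries at most $N\ln2$ nats.

Over the air, split $z_n$ into two independent $\mathcal{CN}(0,1/2)$ variables. Then $y_n=y_n^{(1)}+y_n^{(2)}$, where $y_n^{(i)}$ is the received signal $X_n^{(i)}$ of group $i$ plus one of these variables. Let $\Pi$ contain the seed and all the $y_n^{(i)}$. Given the seed, the past and $(a,b)$, the two new observations are independent Gaussians. One mean depends only on $a$ and the other only on $b$, so the density factorizes.

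The chain rule and the Gaussian entropy bound give
$$I(a,b;\Pi)\le\sum_{n,i}\ln\big(1+2\mathrm E|X_n^{(i)}|^2\big).$$
The average of $\mathrm E|X_n^{(i)}|^2$ over $n$ is at most $M^2h_+^2P$. Jensen's inequality completes the proof. ∎

The next lemma limits what a transcript reveals about the spikes and about the signs.

**Lemma 3.** *Let $\Pi$ be a $C$-transcript.*

(i) *For any scores $S_{\beta,i}(\Pi)\in[0,1]$,*
$$\frac1B\sum_\beta\mathrm ES_{\beta,J_\beta}\le\frac1{Bd}\sum_{\beta,i}\mathrm ES_{\beta,i}+10\tau\sqrt{\frac C{Bd}}.\tag{8}$$

(ii) *For any vectors $\eta_\beta(\Pi,J)\in\mathbb R^d$ with $\|\eta_\beta\|_2\le1$,*
$$\sum_\beta\mathrm E\langle\sigma_\beta,\eta_\beta\rangle^2\le4C+2B.\tag{9}$$

*Proof:* See Appendix B. ∎

### B. Converse Results

Throughout this subsection,
$$M\ge2,\qquad2^{10}\le K\le D,\qquad10K\le s\le\infty.\tag{10}$$

**Theorem 2.** *An $(\epsilon,s)$-accurate protocol needs at least $c\Gamma$ bits in the digital model, and at least $c\Gamma/\ln(1+2M^2h_+^2P)$ channel uses over the air. This holds even if accuracy is required on only one of the following subclasses of Assumptions 1–3.*

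(a) *Noiseless sparse regression: $F_m(\theta)=\frac12\|X_m(\theta-\theta^\circ)\|_2^2$, with a common $\theta^\circ$ satisfying $\|\theta^\circ\|_1\le R$ and $\|\theta^\circ\|_0\le K$.*

(b) *Known proxy: $F_m(\theta)=F_0(\theta)+\langle\gamma_m,\theta\rangle$, with $\|\gamma_m\|_\infty\le24\epsilon/R$. Here $F_0$ is the fixed function (21), known to all parties.*

*Proof:* See Appendix C. ∎

**Theorem 3.** *If $G\ge M^3DLR$, every orthogonal digital protocol that is $(\epsilon,s)$-accurate under Assumptions 1–3 needs at least $cM\Gamma$ bits.*

*Proof:* See Appendix D. ∎

These bounds combine into the main result.

**Theorem 4.** *Let $N_{\rm air}$ and $N_{\rm dig}$ be the minimum lengths of $(\epsilon,s)$-accurate protocols under Assumptions 1–3. Put $\ell=\ln(DG/(LR))$. In the range (10),*
$$\frac{c\,\Gamma}{\ln(1+2M^2h_+^2P)}\le N_{\rm air}\le c'\,\Gamma\,\ell^2\Big(1+\frac{\ell}{h_-^2P}\Big).\tag{11}$$
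*If also $G\ge M^3DLR$, then*
$$cM\Gamma\le N_{\rm dig}\le c'M\Gamma\ell^2.\tag{12}$$

*Proof:* The lower bounds are Theorems 2 and 3. Since $\Gamma\le2D$, the parameters of Corollary 1 give $q=O(\ell)$. Algorithm 1 computes $2T$ averages. Each costs $q\lceil16q/(h_-^2P)\rceil$ channel uses or $Mq$ bits. ∎

**Remark 2 (the curse is unavoidable).** A single device can minimize its loss over the ball and send a sample with $k=\lceil2K\rceil$. By Lemma 1(ii), this gives an $\epsilon$-accurate model with $O(K)$ nonzero entries, using $O(K\log D)$ bits. With two devices, $\Omega(\sqrt{DK})$ bits are necessary. Moreover, within (10), the number of bits times the sparsity must be $\Omega(DK)$.

**Remark 3 (guidance).** Suppose that the PS knows a proxy $F_0$ with $\|\nabla F-\nabla F_0\|_\infty\le\epsilon/(4R)$ on the ball. Then $F-F_0$ varies by at most $\epsilon/2$ there. Minimizing $F_0$ over the ball and sampling with $k=\lceil4K\rceil$ meets (2) with no communication. By Theorem 2(b), a proxy error larger by a constant factor already restores the full worst-case over-the-air cost, up to logarithms.

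**Remark 4 (Euclidean smoothness).** The losses in Theorem 2(b) are $(8\epsilon/R^2)$-strongly convex and $L$-smooth in the Euclidean norm. Hence (11) also holds if Assumption 2 is replaced by the Euclidean smoothness assumption of [3].

## VI. Conclusion

For smooth convex losses in the range (10), the uplink cost of matching the best $\ell_1$-bounded model with an $s$-sparse one is $\sqrt{DK}+DK/s$, up to logarithmic factors at fixed channel parameters. No choice of pattern recovers the single-device cost. A shared sketch combined with shared coordinates attains the optimum over the air, at a cost that does not grow with the number of devices.

The results count total uplink communication, and Algorithm 1 uses many short rounds with exact local gradients. They do not determine the optimal number of rounds, the logarithmic factors, or the cost when $K>D$. We have not optimized the constants.

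## Appendix A: Proof of Theorem 1

Write $g_t=\nabla F(\theta_t)$, $n_t=\hat d_t-g_{t,j_t}$ and $\delta=4D2^{-q}$. By Lemma 1(i), both estimates in iteration $t$ are unbiased given the past and $(\xi_t,j_t,\chi_t)$. Their variances are at most $\nu_t^2$, where
$$\nu_t=\delta(G+L\|\theta_t\|_1),\qquad\delta\le\frac{LR}{56GT^5}.$$
By induction, all iterates have finite second moments. Inequality (4) gives
$$F(w_{t+1})\le F(\theta_t)-\frac{\chi_t}{2L}\big(g_{t,j_t}^2-n_t^2\big).\tag{13}$$
We first show that the range of the transmitted numbers stays under control.

**Lemma A.1.** *For all $t<T$, $\mathrm E\nu_t^2\le L^2R^2/T^4$.*

*Proof:* Define
$$U_0=R+\frac GL,\qquad U=U_0+\sum_{t<T}\frac{\chi_t|\hat d_t|}L,\qquad Q=\sum_{t<T}\frac{\chi_tn_t^2}{L^2}.$$
All $\theta_t$ and $w_t$ have $\ell_1$ norm at most $U-G/L$. Hence $\nu_t\le\delta LU$ and $\mathrm EQ\le T\delta^2\mathrm EU^2$.

Convexity gives $A_{t+1}F(\theta_t)\le A_tF(w_t)+\alpha_tF(v_t)$. By (4) and by convexity, respectively,
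$$F(v_t)\le F(0)+\tfrac L2U_0^2,\qquad F(w_T)\ge F(0)-LU_0U.$$
Multiply (13) by $A_{t+1}$ and sum over $t$. Since $T^{-2}\le A_{t+1}/A_T\le1$, we obtain
$$\sum_{t<T}\frac{\chi_tg_{t,j_t}^2}{L^2}\le T^2(3U_0U+Q).$$
It follows that
$$U^2\le2U_0^2+4T\Big(\sum_{t<T}\frac{\chi_tg_{t,j_t}^2}{L^2}+Q\Big)\le14T^3U_0U+8T^3Q.$$
Take expectations and use $8T^4\delta^2\le1/2$. This gives $\mathrm EU^2\le28T^3U_0\,\mathrm EU$, so
$$(\mathrm EU^2)^{1/2}\le28T^3U_0\le56T^3G/L.$$
The bound on $\delta$ proves the lemma. ∎

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [19]. Our choice of $p$ gives $\|v\|_1\le\mathrm e\|v\|_p$. Therefore $V(v,v')\ge\frac12\|v-v'\|_1^2$.

Let $\theta^*$ attain $F_R$. The optimality condition for $v_{t+1}$, the three-point identity for $V$, and Young's inequality give
$$\alpha_t\hat p_t\langle\xi_t,v_t-\theta^*\rangle\le V(\theta^*,v_t)-V(\theta^*,v_{t+1})+\tfrac12\alpha_t^2\hat p_t^2,\tag{14}$$
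because $\|\xi_t\|_\infty=1$. Given the past, $\hat p_t\xi_t$ has mean $g_t$, and $\hat p_t^2$ has mean at most $\|g_t\|_2^2+\nu_t^2$. Convexity and the definition of $\theta_t$ give
$$A_{t+1}F(\theta_t)-A_tF(w_t)-\alpha_tF_R\le\alpha_t\langle g_t,v_t-\theta^*\rangle.\tag{15}$$

Set $\mathcal E_t=\mathrm E[A_t(F(w_t)-F_R)+V(\theta^*,v_t)]$. Combining (13)–(15),
$$\mathcal E_{t+1}-\mathcal E_t\le\frac12\Big(\alpha_t^2-\frac{\lambda A_{t+1}}{LD}\Big)\mathrm E\|g_t\|_2^2+\frac12\Big(\alpha_t^2+\frac{\lambda A_{t+1}}L\Big)\mathrm E\nu_t^2.$$
The step sizes satisfy $\alpha_t^2\le\lambda A_{t+1}/(LD)$. The first term is therefore nonpositive, and the second is at most $A_T\mathrm E\nu_t^2/L$.

Also $\mathcal E_0=\psi(\theta^*)\le\frac12\mathrm e^2R^2\ln D$ and $A_T\ge\lambda T^2/(4LD)$. Summing and using Lemma A.1,
$$\mathrm EF(w_T)-F_R\le\frac{2\mathrm e^2LR^2D\ln D}{\lambda T^2}+\frac{LR^2}{T^3}\le\frac{16LR^2D\ln D}{\lambda T^2}.$$
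Since $\|\bar v\|_1\le R$, Lemma 1(ii) gives the first part of (5). Finally, unrolling the updates gives
$$w_T-\bar v=-\sum_{t<T}\frac{A_{t+1}}{A_T}\,\chi_t\frac{\hat d_t}L\,e_{j_t}.$$
Thus $\|\hat\theta\|_0\le k+\sum_t\chi_t$, which gives the second part. ∎

## Appendix B: Proof of Lemma 3

Let $d_H$ be the $L^2$ distance between the square roots of two densities. It dominates the total variation distance $d_{TV}$, and $d_H^2$ is at most the Kullback–Leibler divergence. Suppose that a uniform sign selects one of two laws $\mathsf P_+$ and $\mathsf P_-$. Comparing both with their mixture shows that the sample carries at least $d_H^2(\mathsf P_+,\mathsf P_-)/4$ nats about the sign.

**Part (i).** Define
$$\iota_{\beta,i,j}=I\big(\sigma_{\beta,j};\Pi\mid Z,\,J_{-\beta},\,J_\beta=i\big).$$
The signs are independent given $(Z,J)$. Therefore
$$\frac1d\sum_{\beta,i,j}\iota_{\beta,i,j}\le I(\sigma;\Pi\mid Z,J)\le C.\tag{16}$$

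We show that adding a second spike changes the law of $\Pi$ very little. Fix $\beta$ and $i\ne j$. Condition on $J$, with $J_\beta=i$, and on all of $Z$ except $Z_{\beta,j}$. Let $\iota$ be the value of $I(\sigma_{\beta,j};\Pi\mid Z_{\beta,j})$ under this conditioning.

Let $\mathsf P_{x,y}$ be the conditional law of $\Pi$ when the entries at $(\beta,j)$ are set to $(x,y)$. At every other coordinate, at most one of the two entries is still random, and different coordinates are independent. The remaining parts of $a$ and $b$ are thus independent. Hence $\mathsf P_{x,y}$ has a product density $\bar p_x\bar p'_y$.

The squared Hellinger distances along the $\tau-1$ edges of (7) sum to at most $4(\tau-1)\iota$. By the triangle and Cauchy–Schwarz inequalities, any two laws on the path are within distance $2\tau\sqrt\iota$. Next, by the inequality of arithmetic and geometric means,
$$\int\sqrt{\bar p_1\bar p_\tau}\sqrt{\bar p'_0\bar p'_{\tau-1}}\le\frac12\int\sqrt{\bar p_1\bar p_\tau}\,\bar p'_0+\frac12\int\sqrt{\bar p_1\bar p_\tau}\,\bar p'_{\tau-1}.$$
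Each integral equals $1-d_H^2/2$ for a pair of the laws $\mathsf P_{x,y}$. In particular, the last is at most $1$. We obtain
$$d_H^2(\mathsf P_{1,0},\mathsf P_{\tau,0})\le2\,d_H^2(\mathsf P_{1,0},\mathsf P_{\tau,\tau-1}).$$
Every law on the path is therefore within $2(1+\sqrt2)\tau\sqrt\iota\le5\tau\sqrt\iota$ of the spike law $\mathsf P_{\tau,0}$.

Now remove the conditioning. Let $\mathsf Q_{\beta,i}$ be the law of $\Pi$ given $J_\beta=i$. Let $\mathsf Q_{\beta,\{i,j\}}$ be its law when both $i$ and $j$ are spikes in block $\beta$. Convexity of $d_{TV}$ and Jensen's inequality give
$$d_{TV}(\mathsf Q_{\beta,i},\mathsf Q_{\beta,\{i,j\}})\le5\tau\sqrt{\iota_{\beta,i,j}}.$$
The two-spike law is symmetric in $i$ and $j$. Hence
$$d_{TV}(\mathsf Q_{\beta,i},\mathsf Q_{\beta,j})\le5\tau\big(\sqrt{\iota_{\beta,i,j}}+\sqrt{\iota_{\beta,j,i}}\big),$$
and this is trivially true for $i=j$. By (16), the average of the left side over $(\beta,i,j)$ is at most $10\tau\sqrt{C/(Bd)}$.

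The means of $S_{\beta,i}$ under $\mathsf Q_{\beta,i}$ and $\mathsf Q_{\beta,j}$ differ by at most their total variation distance. Averaging over $(\beta,i,j)$ proves (8).

**Part (ii).** Fix $\eta$ with $\|\eta\|_2\le1$, and let $\zeta$ be an independent standard normal variable. Using $\cosh x\le\mathrm e^{x^2/2}$,
$$\mathrm E\,\mathrm e^{\langle\sigma_\beta,\eta\rangle^2/4}=\mathrm E\,\mathrm e^{\zeta\langle\sigma_\beta,\eta\rangle/\sqrt2}\le\mathrm E\,\mathrm e^{\zeta^2/4}=\sqrt2.$$
Apply the variational inequality $\mathrm E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathrm E_{\mathsf Q}\mathrm e^f$. Take for $\mathsf P$ the joint law of $\sigma$ and $(\Pi,J)$, and for $\mathsf Q$ the product of their marginals. The divergence is $I(\sigma;\Pi\mid J)\le C$, and the blocks of $\sigma$ are independent. Thus
$$\frac14\sum_\beta\mathrm E\langle\sigma_\beta,\eta_\beta\rangle^2\le C+\frac B2\ln2,$$
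which implies (9). ∎

## Appendix C: Proof of Theorem 2

Split the devices into groups of sizes $M_1=\lfloor M/2\rfloor$ and $M_2=M-M_1$. Both sizes are at least $M/3$. Let $C$ be the quantity in Lemma 2, which does not depend on $\tau$.

In each case below, we specify $B$, $d$ and a number $K'$ with $K'\ge B$ and $K/2048\le K'\le K$. We then put
$$\Sigma=\min\{s,\,4C+2B\},$$
and let $\tau$ be the smallest odd integer that is at least $8\sqrt{\max\{1,\Sigma/K'\}}$. Consequently,
$$\frac{\Sigma}{\tau^2K'}\le\frac1{64},\qquad\tau^2\le100\max\{1,\Sigma/K'\}.\tag{17}$$

The vectors $\eta_\beta$ used below are functions of $(\Pi,J)$, have norm at most one, and vanish wherever $\hat\theta$ does. Cauchy–Schwarz gives $\sum_\beta\langle\sigma_\beta,\eta_\beta\rangle^2\le\|\hat\theta\|_0$. Together with (2) and (9), this yields
$$\sum_\beta\mathrm E\langle\sigma_\beta,\eta_\beta\rangle^2\le\Sigma.\tag{18}$$

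It suffices to prove, in each case, that
$$\tau^2C\ge D/25600.\tag{19}$$
Indeed, (17) and (19) give $C\max\{K',\Sigma\}\ge c_0DK'$ with $c_0=2^{-22}$. Since $\max\{K',\Sigma\}\le s$, we get $C\ge c_0DK'/s$. Also
$$\max\{K',\Sigma\}\le4C+2K'\le4C+2\sqrt{DK'}.$$
So $x=C/\sqrt{DK'}$ satisfies $x(4x+2)\ge c_0$, and hence $x\ge c_0/6$. The two bounds give $C\ge c\Gamma$, and Lemma 2 gives the theorem.

**Case (a).** Take $B=K'=\lfloor K/1024\rfloor$, $d=\lfloor D/B\rfloor$ and $r=R/B$. Then $d\ge1024$ and $Bd\ge D/2$. The losses depend only on the first $Bd$ coordinates. Define
$$f_1(u)=\sum_\beta\Big[\Big(\frac{\langle a_\beta,u_\beta\rangle}\tau-1\Big)^2+\sum_{j:\,a_{\beta,j}\ne\tau}u_{\beta,j}^2\Big],$$
$$f_2(u)=\sum_\beta\Big[\frac{\langle b_\beta,u_\beta\rangle^2}{\tau^2}+\sum_{j:\,b_{\beta,j}\ne0}u_{\beta,j}^2\Big].$$
Devices in group $i$ receive the loss $\frac14Lr^2f_i(\theta/r)$.

These are least-squares losses. Their Hessian diagonals are at most $L$, and their gradients at zero have entries at most $LR$ in absolute value. Both vanish at the vector $\theta^\circ$ that equals $r$ at the spikes and zero elsewhere. The instance therefore belongs to class (a), and $F_R=0$.

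Put $u=\hat\theta/r$. Let $\tilde u_\beta$ be $u_\beta$ with its spike entry set to zero. Let $\eta_\beta=\tilde u_\beta/\|\tilde u_\beta\|_2$, with $\eta_\beta=0$ if $\tilde u_\beta=0$. Define
$$\Phi_\beta=\Big(\frac{\langle a_\beta,u_\beta\rangle}\tau-1\Big)^2+\frac{\langle b_\beta,u_\beta\rangle^2}{\tau^2}+\|\tilde u_\beta\|_2^2.$$
Every non-spike coordinate is penalized by at least one group. Hence $F(\hat\theta)\ge\frac1{12}Lr^2\sum_\beta\Phi_\beta$, and accuracy implies
$$\frac1B\sum_\beta\mathrm E\Phi_\beta\le\frac{12B}K\le\frac1{64}.\tag{20}$$

By (6),
$$1-u_{\beta,J_\beta}=\Big(1-\frac{\langle a_\beta,u_\beta\rangle}\tau\Big)+\frac{\langle b_\beta,u_\beta\rangle}\tau+\frac{\langle\sigma_\beta,\eta_\beta\rangle}\tau\|\tilde u_\beta\|_2.$$
Applying Cauchy–Schwarz and adding $\|\tilde u_\beta\|_2^2\le\Phi_\beta$ gives
$$\|u_\beta-e_{J_\beta}\|_2^2\le\Phi_\beta\Big(3+\frac{\langle\sigma_\beta,\eta_\beta\rangle^2}{\tau^2}\Big).$$
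A second application, with (17), (18) and (20), yields
$$\frac1B\sum_\beta\mathrm E\|u_\beta-e_{J_\beta}\|_2\le\frac18\sqrt{3+\frac{\Sigma}{B\tau^2}}\le\frac14.$$

Use the scores $S_{\beta,i}=(1-2\|u_\beta-e_i\|_2)_+$. The left side of (8) is at least $1/2$. At most one score in each block is positive, so the first term on the right is at most $1/d\le1/4$. Hence $\tau^2C\ge Bd/1600\ge D/3200$, which implies (19).

**Case (b).** Take $B=1$, $d=D$ and $K'=K/4$, and drop the block index. Let $[x]$ denote $x$ clipped to $[-1/K',1/K']$. Define the Huber function and the proxy by
$$\phi(x)=\frac{K'}2[x]^2+\big|x-[x]\big|,\qquad F_0(Ru)=8\epsilon\Big(\frac14\sum_j\phi(u_j)+\frac12\|u\|_2^2\Big).\tag{21}$$
The function $F_0$ is separable and convex. Its gradient is Lipschitz with constant $(8\epsilon/R^2)(K'/4+1)\le L$.

Give the two groups the linear coefficients
$$\gamma_m=-\frac{8\epsilon M}{RM_1}\,\frac a\tau\qquad\text{and}\qquad\gamma_m=\frac{8\epsilon M}{RM_2}\,\frac b\tau,$$
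respectively. Then $\|\gamma_m\|_\infty\le24\epsilon/R\le LR$, so the instance belongs to class (b). The global loss is $F(Ru)=8\epsilon f(u)$, where
$$f(u)=\frac14\sum_j\phi(u_j)+\frac12\|u\|_2^2-u_J-\frac1\tau\sum_{j\ne J}\sigma_ju_j.\tag{22}$$
Since $f(e_J)\le-1/4$, accuracy implies $\mathrm Ef(u)\le-1/8$ for $u=\hat\theta/R$.

Let $\tilde u_j=[u_j]$ for $j\ne J$, and let $\tilde u_J=0$. Let $\eta$ be $\tilde u$ normalized as before. Because $\tau\ge4$, the linear part of $\phi/4$ absorbs the gain from the clipped-off part of each coordinate. Thus
$$\sum_{j\ne J}\Big(\frac{\sigma_ju_j}\tau-\frac{\phi(u_j)}4\Big)\le\frac{\langle\sigma,\eta\rangle}\tau\|\tilde u\|_2-\frac{K'}8\|\tilde u\|_2^2\le\frac{2\langle\sigma,\eta\rangle^2}{\tau^2K'}.$$
By (17) and (18), the last expression has mean at most $1/32$.

Use the scores $S_i=(2u_i-\|u\|_2^2)_+\in[0,1]$. The remaining terms of $-f(u)$ sum to at most $S_J/2$. All scores vanish unless $\|u\|_2<2$, and in that case
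$$\frac1D\sum_iS_i\le\frac{2\|u\|_1}D\le\frac4{\sqrt D}\le\frac18.$$
Inequality (8) now gives
$$\frac18\le-\mathrm Ef(u)\le\frac1{16}+5\tau\sqrt{\frac CD}+\frac1{32}.$$
This is (19). ∎

## Appendix D: Proof of Theorem 3

Consider an accurate protocol with $N$ bits. The argument for case (b) in Appendix C uses only the global loss (22), the guarantee (2), and the fact that the output is a function of a $C$-transcript. We realize the same global loss with $C=3N/M$, for every $\tau$. The conclusion $C\ge c\Gamma$ then proves the theorem.

Choose a uniform ordered pair $(m_1,m_2)$ of distinct devices. Independently, draw masks $\rho_1,\dots,\rho_{M-1}$ uniformly from $[-M^2D,M^2D]^D$, and set $\rho_M=-\sum_{m<M}\rho_m$. Define
$$\mu_m=\rho_m+\frac M\tau\big(a\,\mathbf 1\{m=m_1\}-b\,\mathbf 1\{m=m_2\}\big),\qquad F_m(\theta)=F_0(\theta)-\frac{8\epsilon}R\langle\mu_m,\theta\rangle.$$
The masks cancel, so the global loss is given by (22). Also $\|\mu_m\|_\infty\le M^3D$, so
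$$\|\nabla F_m(0)\|_\infty\le8\epsilon M^3D/R\le G.$$
Every such instance satisfies Assumptions 1–3.

Run the protocol with its own independent seed. Let $\Pi$ consist of that seed, the pair, the masks and the transmitted bits. Given the pair and the masks, only device $m_1$ depends on $a$, and only device $m_2$ depends on $b$. The density of $\Pi$ therefore has product form.

We next count the bits sent by these two devices. Fix $(a,b)$. For every pair,
$$\mu_M=\frac M\tau(a-b)-\sum_{m<M}\mu_m,$$
so the instance is determined by $(\mu_1,\dots,\mu_{M-1})$. Given the pair, this vector is uniform on a cube of side $2M^2D$, shifted by a vector of $\ell_1$ norm at most $2MD$. Its law is within total variation $1/M$ of the unshifted uniform law.

Under the unshifted law, the execution is independent of the pair. The two devices then send $2N/M$ bits in expectation. Under the actual law, they send at most $2N/M+N/M$ bits in expectation.

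Given the seed, the pair, the masks and the earlier bits, a bit from any other device is deterministic. A bit from $m_1$ or $m_2$ has conditional entropy at most $\ln2$. The chain rule gives $I(a,b;\Pi)\le3N/M$, as required. ∎
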